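# Existence of Ridgelet Transforms and an Exact Universality Criterion for Deep and Shallow Joint-Group-Equivariant Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a joint-group-equivariant learning machine is universal if and only if it can be inverted by ridgelet transforms, provided that the group representation on the data domain is integrable. The reconstruction formula of Sonoda, Hashimoto, Ishikawa and Ikeda (2025) assumes that a dual feature map is given, that a composite operator is bounded, and that the representation is irreducible. It also leaves open whether the reconstruction constant is zero. We construct the dual feature map and need neither boundedness nor irreducibility. For representations of finite length, universality is decided by one finite matrix, boundedness is automatic, and an explicit ridgelet transform reconstructs the target with constant one. For the remaining integrable representations, reconstruction holds in the limit. As applications, we solve the learning equation for fully-connected networks of any depth and widths, for group convolutional networks, and for quadratic-form networks. In these examples the earlier formula can only have constant zero, unless the first layer has width one. We also show that neither finite length nor integrability can be dropped.

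## 1 Introduction

A density theorem says that a network can approximate a function, but not which parameters it should use. Constructive proofs answer the second question as well. They began with the Fourier and Radon arguments of Funahashi (1989) and Carroll and Dickinson (1989), and led through the integral representation of Barron (1993) to the ridgelet transform of Murata (1996) and Candès (1998).

In this approach a machine is a superposition $\mathtt M[\gamma]=\int\gamma(\xi)\phi(\cdot,\xi)\,d\xi$ of features. The task is to solve the *learning equation*
$$\mathtt M[\gamma]=f$$
by a linear operator $\gamma=\mathtt R[f]$, called a *ridgelet transform*.

For depth-2 networks the theory is well developed. It covers unbounded activations (Sonoda and Murata, 2017) and several non-Euclidean and convolutional architectures (Sonoda et al., 2024b). Recent work describes the complete solution set in Hilbert spaces adapted to the activation (Sonoda et al., 2021, revised 2026), treats infinite-dimensional inputs (Sonoda et al., 2026), and proves $k$-plane reconstruction formulas in Banach lattices (Izuki et al., 2026, extending Rubin, 2004). These results rest on Fourier or Radon analysis of one hidden layer.

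For depth-$n$ machines, the most general result we know is that of Sonoda et al. (2025), which extends Sonoda et al. (2024a). It deduces $\mathtt M\circ\mathtt R=c\,\mathrm{Id}$ from Schur's lemma, for two given joint-equivariant feature maps. Universality follows only when $c\neq0$, and the theorem does not say whether a second feature map with $c\ne0$ exists. This is a real obstacle. For their quadratic-form networks, and for their fully-connected networks with first width at least two, boundedness forces $c=0$ (Proposition 2.2).

Our contributions are as follows.

- We prove a necessary and sufficient condition for the existence of ridgelet transforms, construct them from $\phi$, and describe all of them when the representation has finite length (Theorem 3.4). The action on the parameter domain need not be transitive or proper, and the features need not be square-integrable.
- On $\mathbb R^m$, the condition is that no output component of the features is polynomial (Section 4). We obtain a closed-form, absolutely convergent reconstruction formula for deep fully-connected networks (Section 5), and we treat convolutional and quadratic-form networks (Section 6).
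- We show that the hypotheses are needed. In particular, we determine all irreducible affine symmetry groups under which a fully-connected network of first width at least two has a ridgelet transform with integrable values (Section 7).

The method is to solve the learning equation for a few functions and average the solutions over the group, as in Maschke's theorem. We borrow the test space and the use of integrable matrix coefficients from coorbit theory (Feichtinger and Gröchenig, 1989). Related uses of integrability appear in Barnes (1980). The operators $T_j$ below generalize those in the orthogonality relations of Duflo and Moore (1976), and reconstruction with a distributional wavelet goes back to Holschneider (1991).

## 2 Preliminaries

We fix the setting, recall the earlier theorem, and introduce the hypothesis that replaces its assumptions.

**Notation.** Hilbert spaces are complex and separable, and inner products are linear in the first argument. We write $\hat f(\zeta)=\int f(x)e^{-i\zeta\cdot x}dx$, $\mathcal S$ for the Schwartz space, and $|A|$ for the Frobenius norm of a matrix.

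### 2.1 Joint-Equivariant Machines

Let $G$ be a second countable locally compact group with left Haar measure $dg$. It acts measurably on standard $\sigma$-finite measure spaces $X$ (data) and $\Xi$ (parameters), and by a unitary representation $\upsilon$ on a Hilbert space $Y$ (outputs). We assume
$$d(g\cdot x)=\alpha(g)\,dx,\qquad d(g\cdot\xi)=\beta(g)\,d\xi$$
for continuous positive characters $\alpha,\beta$. Put $\mathcal H=L^2(X;Y)$, $\kappa=\alpha^{-1/2}\beta^{-1}$, and
$$\pi_gf(x)=\alpha(g)^{-1/2}\upsilon_gf(g^{-1}\cdot x),\qquad \hat\pi_g\gamma(\xi)=\kappa(g)\gamma(g^{-1}\cdot\xi).$$
Then $\pi$ is unitary. Let $\mathcal N$ be its commutant. We say that $\pi$ has *finite length* if $\dim\mathcal N<\infty$, that is, if $\pi$ is a finite sum of irreducible representations.

Features such as ReLU networks do not belong to $\mathcal H$. We therefore fix a Borel weight $w:X\to(0,1]$ such that $\sup_xw(g\cdot x)/w(x)$ is locally bounded in $g$, and put $E=L^2(X,w\,dx;Y)$. The choice $w=1$ is allowed. The space $\mathcal H$ is dense in $E$, and $\pi$ extends to a strongly continuous representation on $E$.

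A Borel map $\phi:X\times\Xi\to Y$ is *joint-equivariant* if $\phi(g\cdot x,g\cdot\xi)=\upsilon_g\phi(x,\xi)$. We assume that $\phi_\xi:=\phi(\cdot,\xi)\in E$ for every $\xi$. The machine is the Bochner integral
$$\mathtt M[\gamma]=\int_\Xi\gamma(\xi)\phi_\xi\,d\xi,\qquad \gamma\in\Gamma:=\Big\{\gamma:\|\gamma\|_\Gamma=\int_\Xi|\gamma(\xi)|(1+\|\phi_\xi\|_E)\,d\xi<\infty\Big\}.$$
We call $\phi$ *universal* if $\mathtt M(\Gamma)$ is dense in $E$. Since $\phi_{g\cdot\xi}=\alpha(g)^{1/2}\pi_g\phi_\xi$, a change of variables gives
$$\mathtt M\hat\pi_g=\pi_g\mathtt M,\qquad\|\hat\pi_g\|_{\Gamma\to\Gamma}\le\max\{\alpha(g)^{-1/2},\|\pi_g\|_{E\to E}\}.\tag{1}$$

### 2.2 Reconstruction by Schur's Lemma

For a second feature map $\psi$, put $\mathtt R_\psi[f](\xi)=\int_X\langle f(x),\psi(x,\xi)\rangle_Y\,dx$.

**Theorem 2.1** (Sonoda et al., 2025, Theorem 3.10). *Let $\alpha=\beta=1$. If $\phi$ and $\psi$ are joint-equivariant, $\mathtt M\circ\mathtt R_\psi$ is bounded on $\mathcal H$, and $\pi$ is irreducible, then $\mathtt M\circ\mathtt R_\psi=c\,\mathrm{Id}$ for some $c\in\mathbb C$.*

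Its proof also works when $\alpha\beta=1$, as for the depth-2 network. Otherwise the formula degenerates.

**Proposition 2.2.** *Let $\alpha\beta\not\equiv1$, and let $\phi,\psi$ be joint-equivariant. If $T=\mathtt M\circ\mathtt R_\psi$ is defined on a dense invariant subspace of $\mathcal H$ and is bounded in the norm of $\mathcal H$, then $T=0$.*

*Proof.* Changing variables in both integrals gives $T\pi_g=\alpha(g)\beta(g)\pi_gT$. Hence $\|T\|=\alpha(g)\beta(g)\|T\|$ for all $g$. ∎

Sonoda et al. (2025) use the affine maps $x\mapsto Lx+t$ of $\mathbb R^m$. With Lebesgue measure on weights and biases, $\alpha\beta=|\det L|^{1-p}$ for their fully-connected network of first width $p$, and $\alpha\beta=|\det L|^{-m-1}$ for their quadratic-form network. So Proposition 2.2 applies to the former when $p\ge2$, and always to the latter.

### 2.3 Integrable Representations

Fix a locally bounded, submultiplicative Borel function $\Omega$ on $G$ with
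$$\Omega(g)\ge\max\{1,\ \alpha(g)^{-1/2},\ \kappa(g),\ \|\pi_g\|_{E\to E}\}.$$
The right-hand side is itself such a function.

**Definition 2.3.** The representation $\pi$ is *integrable* if there is a finite or countable family of *windows* $v_j\in\mathcal H$ such that the span $\mathcal D_0$ of all $\pi_gv_j$ is dense and
$$I_{ij}:=\int_G|\langle v_i,\pi_gv_j\rangle|\,\Omega(g)\,dg<\infty\quad\text{for all }i,j.$$

We rescale the windows so that $\sum_{i,j}I_{ij}$ and $\sum_j\|v_j\|$ are finite. If $\pi$ has finite length, finitely many windows already generate $\mathcal H$, and we keep only those. The *test space* $\mathcal D$ consists of the $f\in\mathcal H$ with
$$\|f\|_{\mathcal D}:=\|f\|_{\mathcal H}+\sum_j\int_G|\langle f,\pi_gv_j\rangle|\,\Omega(g)\,dg<\infty .$$
It is identified with a closed subspace of the direct sum of $\mathcal H$ and a weighted $L^1$ space, and $G$ acts on the second summand by left translation. So $\mathcal D$ is a Banach space on which $\pi$ is strongly continuous, with $\|\pi_g\|_{\mathcal D\to\mathcal D}\le\Omega(g)$. It contains $\mathcal D_0$ and is therefore dense in $\mathcal H$ and in $E$.

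Integrability holds for every compact group, with $\mathcal D=\mathcal H$. It holds for every proper action on a locally compact space with a Radon measure, by taking compactly supported windows. It also holds for the similitude group of $\mathbb R^m$ (Section 4).

## 3 Main Results

In this section $\pi$ is integrable and $\phi$ is an arbitrary joint-equivariant feature map. We define ridgelet transforms, construct them by averaging, and then prove the main theorem.

### 3.1 Ridgelet Transform

**Definition 3.1.** A *ridgelet transform* on $\mathcal D$ is a linear map $\mathtt R$ from $\mathcal D$ to Borel functions on $\Xi$ such that each functional $f\mapsto\mathtt R[f](\xi)$ is continuous and $\mathtt R\pi_g=\hat\pi_g\mathtt R$ for all $g$. It is *convergent* if $\mathtt R(\mathcal D)\subset\Gamma$. We use the same terms on other invariant spaces of test functions.

For $\mathtt R=\mathtt R_\psi$, the intertwining relation corresponds to
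$$\psi(g\cdot x,g\cdot\xi)=(\alpha\beta)(g)^{-1}\upsilon_g\psi(x,\xi).\tag{2}$$
This is joint-equivariance when $\alpha\beta=1$. In general it contains the Jacobian whose absence causes Proposition 2.2. Definition 3.1 also allows $\psi(\cdot,\xi)$ to be a generalized function.

### 3.2 Averaging over the Group

For $u\in E$ and $f\in\mathcal D$, put
$$T_j[u]f=\int_G\langle f,\pi_gv_j\rangle\,\pi_gu\,dg\in E .$$
These operators commute with $\pi$ and satisfy
$$\sum_j\|T_j[u_j]f\|_E\le\|f\|_{\mathcal D}\sup_j\|u_j\|_E .\tag{3}$$
The same estimate holds with $\mathcal D$ in place of $E$. The next lemma extends Schur's lemma to features outside $\mathcal H$.

**Lemma 3.2.**

1. *For $u\in\mathcal D_0$, the operator $T_j[u]$ extends to an element of $\mathcal N$. The operators $T_j[v_j]$ are positive and have no common nonzero null vector. For $Z\in\mathcal N$ we have $T_j[Zv_j]=ZT_j[v_j]$.*
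2. *Let $\pi$ have finite length. Then $u\mapsto T_j[u]$ is a bounded map from $E$ into $\mathcal N$. For every dense subspace $\mathcal U\subset E$,*
$$\mathcal N=\Big\{\sum_jT_j[u_j]:u_j\in\mathcal U\Big\}.$$
*In particular, every element of $\mathcal N$ is bounded on $\mathcal D$.*

See Appendix A.1 for the proof. We now perform the same averaging on the parameter side. For *seeds* $\eta_j\in\Gamma$, only finitely many of them nonzero, put
$$\mathtt R^\eta[f](\xi)=\sum_j\int_G\langle f,\pi_gv_j\rangle\,\hat\pi_g\eta_j(\xi)\,dg .$$

**Lemma 3.3.** *The operator $\mathtt R^\eta:\mathcal D\to\Gamma$ is bounded, and*
$$\mathtt M\circ\mathtt R^\eta=\sum_jT_j[\mathtt M[\eta_j]].\tag{4}$$
*If the seeds are bounded functions, then $\mathtt R^\eta$ is a convergent ridgelet transform.*

*Proof.* Tonelli's theorem and (1) give $\|\mathtt R^\eta[f]\|_\Gamma\le\|f\|_{\mathcal D}\max_j\|\eta_j\|_\Gamma$. Fubini's theorem and (1) then give (4). For bounded seeds, $\kappa\le\Omega$ gives $|\mathtt R^\eta[f](\xi)|\le\|f\|_{\mathcal D}\max_j\sup|\eta_j|$ at every $\xi$. The intertwining relation follows from the left invariance of $dg$. ∎

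### 3.3 Main Theorem

Fix a Borel function $q>0$ on $\Xi$ such that $q(\xi)(1+\|\phi_\xi\|_E)^2$ is bounded and integrable. When $\pi$ has finite length, Lemma 3.2 allows us to define the *Gram matrix*
$$B=\sum_j\int_\Xi T_j[\phi_\xi]\,T_j[\phi_\xi]^*\,q(\xi)\,d\xi\in\mathcal N .$$
It is a single nonnegative number when $\pi$ is irreducible.

**Theorem 3.4 (Reconstruction Formula).** *Let $\pi$ be integrable and let $\phi$ be joint-equivariant.*

**(a)** *The map $\phi$ is universal if and only if there are convergent ridgelet transforms $\mathtt R_k$ such that $\mathtt M[\mathtt R_k[f]]\to f$ in $E$ for every $f\in\mathcal D$.*

*Suppose in addition that $\pi$ has finite length.*

**(b)** *The following are equivalent: (i) $\phi$ is universal; (ii) $B$ is invertible; (iii) some convergent ridgelet transform satisfies $\mathtt M[\mathtt R[f]]=f$ for all $f\in\mathcal D$. In that case one such transform is*
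$$\mathtt R[f](\xi)=\sum_j\int_G\big\langle T_j[\phi_{g^{-1}\cdot\xi}]^*B^{-1}f,\ \pi_gv_j\big\rangle\,\kappa(g)\,q(g^{-1}\cdot\xi)\,dg .\tag{5}$$

**(c)** *Let $\mathtt R$ be any ridgelet transform on $\mathcal D$. Suppose that $\mathtt R[u]\in\Gamma$ for all $u$ in a subset of $\mathcal D$ whose translates span a dense subspace of $\mathcal H$. Then $\mathtt R=\mathtt R^\eta$ for some seeds, $\mathtt R$ is convergent, and $\mathtt M\circ\mathtt R$ extends to a bounded operator on $\mathcal H$ that belongs to $\mathcal N$. In particular, if $\pi$ is irreducible and $\mathtt R[u]\in\Gamma$ for a single $u\neq0$, then $\mathtt M\circ\mathtt R=c\,\mathrm{Id}$.*

*Proof.* (a) The condition implies universality because $\mathcal D$ is dense in $E$. Conversely, put $S_k=\sum_{j\le k}T_j[v_j]$ and $u_{jk}=(S_k+1/k)^{-1}v_j$. By Lemma 3.2(1),
$$\sum_{j\le k}T_j[u_{jk}]=\mathrm{Id}-(\mathrm{Id}+kS_k)^{-1}.$$
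For $k\ge l$ we have $0\le(\mathrm{Id}+kS_k)^{-1}\le(\mathrm{Id}+kS_l)^{-1}$. As $k\to\infty$, the last operator converges strongly to the projection onto $\ker S_l$. These kernels decrease to $\{0\}$, so $(\mathrm{Id}+kS_k)^{-1}\to0$ strongly on $\mathcal H$.

Bounded functions are dense in $\Gamma$. By universality we can therefore choose bounded seeds $\eta_{jk}$, $j\le k$, with $\|\mathtt M[\eta_{jk}]-u_{jk}\|_E\le1/k$. Let $\mathtt R_k$ be the transform with these seeds. By (3) and (4),
$$\|\mathtt M[\mathtt R_k[f]]-f\|_E\le\|(\mathrm{Id}+kS_k)^{-1}f\|_{\mathcal H}+\|f\|_{\mathcal D}/k\to0 .$$

(b) Clearly (iii) implies (i). Assume (i), and let $Bh=0$ with $h\in\mathcal H$. Then $T_j[\phi_\xi]^*h=0$ for all $j$ and almost every $\xi$. Hence $T_j[\mathtt M[\gamma]]^*h=0$ for all $\gamma\in\Gamma$. Lemma 3.2(2) with $\mathcal U=\mathtt M(\Gamma)$ gives $\mathrm{Id}=\sum_jT_j[\mathtt M[\gamma_j]]$ for suitable $\gamma_j$, so $h=0$. An injective element of the finite-dimensional algebra $\mathcal N$ is invertible, which proves (ii).

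Assume (ii). Choose a basis $(Z_l)$ of $\mathcal N$ and write $T_j[\phi_\xi]=\sum_lc_{jl}(\xi)Z_l$. Since $|c_{jl}(\xi)|\le C\|\phi_\xi\|_E$, the seeds $\eta^l_j=q\,\overline{c_{jl}}$ are bounded and belong to $\Gamma$. Formula (5) says that $\mathtt R=\sum_l\mathtt R^{\eta^l}Z_l^*B^{-1}$. By Lemmas 3.2 and 3.3 this is a convergent ridgelet transform, and
$$\mathtt M\circ\mathtt R=\sum_{j,l}\int_\Xi q(\xi)\,\overline{c_{jl}(\xi)}\,T_j[\phi_\xi]\,d\xi\;Z_l^*B^{-1}=BB^{-1}=\mathrm{Id}.$$

(c) Let $\mathcal U\subset\mathcal D$ be the span of the translates of the given subset. It is dense in $E$, and $\mathtt R(\mathcal U)\subset\Gamma$ by (1). Lemma 3.2(2) gives $u_j\in\mathcal U$ such that
$$f=\sum_j\int_G\langle f,\pi_gv_j\rangle\,\pi_gu_j\,dg\qquad(f\in\mathcal D).$$
These are Bochner integrals in $\mathcal D$, so the continuous functional $f\mapsto\mathtt R[f](\xi)$ passes under the integral sign. Thus $\mathtt R=\mathtt R^\eta$ with $\eta_j=\mathtt R[u_j]$. Lemma 3.3 shows that $\mathtt R$ is convergent, and (4) with Lemma 3.2(2) shows that $\mathtt M\circ\mathtt R\in\mathcal N$. ∎

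**Remark 3.5.**

1. Part (c) gives the conclusion of Theorem 2.1 without the boundedness assumption. Part (b) supplies a transform with $c=1$ whenever the machine is universal. As with Fourier inversion, the integrals converge absolutely on a dense subspace, and the composite extends to all of $L^2(X;Y)$.
2. The hypotheses of Theorem 2.1 do not imply integrability. However, joint-equivariance passes to closed subgroups, and we do not need irreducibility to survive the passage. Part (a) thus applies to every machine after shrinking the group. For all the concrete networks of Sonoda et al. (2025), the similitude subgroup satisfies the hypotheses of the whole theorem.
3. Compositions of joint-equivariant layers are joint-equivariant (Sonoda et al., 2025, Lemma 3.5). The theorem therefore applies at every depth, with $\Xi=\Xi_1\times\dots\times\Xi_n$.
4. In case (b), sample $\xi$ with density proportional to $|\mathtt R[f](\xi)|\,\|\phi_\xi\|_E$. Maurey's argument (Pisier, 1981) gives a linear combination of $K$ features within distance $\|\mathtt R[f]\|_\Gamma/\sqrt K\le C\|f\|_{\mathcal D}/\sqrt K$ of $f$ in $E$.

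## 4 Example: Machines on Euclidean Space

Let $X=\mathbb R^m$, let $Y=\mathbb C^d$ carry the trivial action, and let $w(x)=(1+|x|^2)^{-a}$ with $a\ge0$. For a closed subgroup $H\subset GL(m)$, let $G=\mathbb R^m\rtimes H$ act by $x\mapsto Lx+t$. Assume that $\beta$ is a power of $|\det L|$. Regarding $g$ as a matrix of size $m+1$, we take $\Omega(g)$ to be a sufficiently large power of $\|g\|\,\|g^{-1}\|$.

The transposed group $H^\top$ acts on frequencies. For an open invariant set $U$ of frequencies, put $\mathcal S_U=\{f:\hat f\in C_c^\infty(U;\mathbb C^d)\}$, with the topology of $C_c^\infty$. The following fact is familiar from wavelet theory (cf. Bernier and Taylor, 1996).

**Lemma 4.1.** *Suppose that $H^\top$ has an open orbit $U$ of full measure with compact stabilizers. Then $\mathcal N=M_d(\mathbb C)$, and $\pi$ is integrable with windows $v_j=ve_j$ for any $v\ne0$ with $\hat v\in C_c^\infty(U)$. Moreover, $\mathcal S_U\subset\mathcal D$ continuously.*

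The lemma applies to the similitude group $\mathrm{Sim}(m)$, for which $H=\mathbb R_{>0}\cdot O(m)$ and $U=\mathbb R^m\setminus\{0\}$. Every continuous positive character of this group is a power of $|\det L|$, so the assumption on $\beta$ is automatic. We obtain an analogue of the criterion of Leshno et al. (1993) for arbitrary architectures.

**Corollary 4.2.** *For a joint-$\mathrm{Sim}(m)$-equivariant feature map, exactly one of the following holds.*

1. *For some $y\in\mathbb C^d\setminus\{0\}$, the function $y^*\phi_\xi$ is a polynomial for almost every $\xi$. The machine is not universal.*
2. *The matrix $B$ is invertible, the machine is universal, and (5) solves the learning equation for every $f\in\mathcal D$.*

See Appendix A.2 for both proofs.

## 5 Example: Depth-$n$ Fully-Connected Network

Consider any architecture that begins with an affine layer:
$$\phi(x,\xi)=F(Ax-b,\theta),\qquad\xi=(A,b,\theta)\in\mathbb R^{p\times m}\times\mathbb R^p\times\Theta.\tag{6}$$
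Here $(\Theta,d\theta)$ carries all the remaining parameters, and $F$ is a $\mathbb C^d$-valued Borel function with
$$|F(z,\theta)|\le N(\theta)(1+|z|)^r$$
for some integer $r\ge0$ and finite Borel function $N\ge1$. Take $a>r+m/2$. The map $\phi$ is joint-invariant for the action
$$(L,t)\cdot(A,b,\theta)=(AL^{-1},\,b+AL^{-1}t,\,\theta),$$
which has $\beta=|\det L|^{-p}$. So Corollary 4.2 applies. In this case we can also give a formula with no integral over the group, valid for all Schwartz functions.

Fix an integer $k$ with $s:=2k-m>r$, and a function $q_0>0$ on $\Theta$ with $\int q_0N^2d\theta<\infty$. Put
$$\ell=m(p-1),\qquad c_0=(2\pi)^m\int_{\mathbb R^\ell}(1+|z|^2)^{-\ell/2-k}dz,$$
where the integral is read as $1$ if $\ell=0$. On $\mathbb R^p$, let $\chi(z)=e^{-|z|^2}$ and $\Lambda=(-\Delta)^{s/2}$. Define
$$\tilde F(\cdot,\theta)=(\Lambda\chi)*F(\cdot,\theta),\qquad B_F=\iint\tilde F(z,\theta)\tilde F(z,\theta)^*\,\chi(z)\,q_0(\theta)\,dz\,d\theta\in M_d(\mathbb C).$$

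**Theorem 5.1 (Deep Ridgelet Transform).** *The map (6) is universal if and only if $B_F$ is invertible. In that case put*
$$\rho(\cdot,\theta)=c_0^{-1}q_0(\theta)\,B_F^{-1}\,\chi*\big(\chi\tilde F(\cdot,\theta)\big),$$
$$\psi(x,\xi)=|A|^{-\ell-2k}\,(-\Delta_x)^k\big[\rho(Ax-b,\theta)\big],$$
*with $\psi=0$ at $A=0$. Then $\mathtt R_\psi$ is a convergent ridgelet transform on $\mathcal S(\mathbb R^m;\mathbb C^d)$ for $\mathrm{Sim}(m)$. For every $f$ in this space and every $x\in\mathbb R^m$,*
$$\int_\Xi\mathtt R_\psi[f](\xi)\,\phi(x,\xi)\,d\xi=f(x),$$
*and the integral converges absolutely.*

See Appendix A.3 for the proof. The $k$-plane transforms of Rubin (2004) and Sonoda et al. (2024b) use matrices $A$ of rank $p\le m$. Theorem 5.1 has no restriction on the width $p$.

The fully-connected network of Sonoda et al. (2025) is the composition of $n$ layers $x\mapsto C_i\sigma_i(A_ix-b_i)$, where the columns of $C_i$ are real unit vectors. We give its parameters the Lebesgue and surface measures.

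**Corollary 5.2.** *Let the activations $\sigma_i:\mathbb R\to\mathbb R$ be continuous, nonconstant and of polynomial growth, and let them act coordinatewise. For any depth and any widths, $B_F$ is invertible if and only if at least one $\sigma_i$ is not a polynomial.*

See Appendix A.4 for the proof. For ReLU networks of every depth, one can take $r=1$, any $k>(m+1)/2$, and a Gaussian $q_0$. The density of such networks is classical. The new point is the exact solution operator.

## 6 Example: Group Convolutional and Quadratic-Form Networks

Let a further group act linearly on inputs and outputs, both actions being written $\tau_h$. The depth-$n$ convolutional network of Sonoda et al. (2025, Appendix A.6) satisfies
$$\mathtt{GCN}[\gamma](x)(h)=\tau_h\,\mathtt M[\gamma](\tau_h^{-1}x),$$
where $\mathtt M$ is the fully-connected machine. An equivariant target has the form $f(x)(h)=\tau_hf_1(\tau_h^{-1}x)$. If $f_1$ is a Schwartz function and $B_F$ is invertible, then Theorem 5.1 gives $\mathtt{GCN}[\mathtt R_\psi[f_1]]=f$.

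Their quadratic-form network has the features $\sigma(x^\top Ax+b\cdot x+c)$ with $A$ symmetric. These are joint-invariant under $\mathrm{Sim}(m)$. Let $\sigma$ be continuous and of polynomial growth, and take $a$ large. The parameters that give polynomial features form a closed set, since the degrees are bounded. If $\sigma$ is not a polynomial, this set omits the points with $A=0$ and $b\neq0$, so its complement has positive measure. By Corollary 4.2, formula (5) solves the learning equation if and only if $\sigma$ is not a polynomial.

## 7 Necessity of the Hypotheses

The limit in Theorem 3.4(a) cannot in general be replaced by an exact formula.

**Proposition 7.1.** *Let $\alpha=1$, and let $\pi$ be integrable but not of finite length. Then some universal joint-equivariant machine satisfies $\mathcal D\not\subset\mathtt M(\Gamma)$.*

See Appendix A.5 for the proof. Next, irreducibility cannot replace integrability, even for fully-connected networks.

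**Theorem 7.2.** *Let $H\subset GL(m)$ be closed, and suppose that $G=\mathbb R^m\rtimes H$ acts irreducibly on $L^2(\mathbb R^m)$. Let $\phi$ be a universal map of the form (6) with $p\ge2$. The following are equivalent.*

1. *For some open invariant $U\ne\emptyset$, there is a ridgelet transform on $\mathcal S_U$ that is a nonzero map into $L^1(\Xi)$.*
2. *The group $H^\top$ has an open orbit of full measure with compact stabilizers.*
3. *For some open invariant $U\neq\emptyset$, there is a convergent ridgelet transform with $\mathtt M\circ\mathtt R=\mathrm{Id}$ on $\mathcal S_U$.*

*Under these conditions $\pi$ is integrable.*

See Appendix A.6 for the proof. Condition 2 fails for $H=GL(m)$ when $m\ge2$. So no choice of $\psi$, and no Jacobian correction, yields a nonzero transform into $L^1(\Xi)$ that is equivariant under the full affine group. Passing to a smaller group, as we did, is unavoidable.

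## 8 Discussion

Schur's lemma identifies the composite of a machine with a given transform. Integrability produces the transform, and it makes universality equivalent to the solvability of the learning equation in the sense of Theorem 3.4. For deep networks, this means that the useful symmetry group is smaller than the full symmetry group of the architecture.

Two limitations remain. We have characterized the admissible groups only among irreducible affine groups, and only for features of the form (6). Also, our machines are superpositions of deep features, and we make no claim that training converges to the transforms constructed here.

## A Proofs

### A.1 Proof of Lemma 3.2

(1) Write $V_uf(g)=\langle f,\pi_gu\rangle$. For $\mu\in C_c(G)$, the inequality $2|\mu(g)\mu(h)|\le|\mu(g)|^2+|\mu(h)|^2$ and left invariance give
$$\Big\|\int\mu(g)\pi_gv_j\,dg\Big\|^2\le\iint|\mu(g)\mu(h)|\,|\langle v_j,\pi_{g^{-1}h}v_j\rangle|\,dg\,dh\le I_{jj}\|\mu\|_{L^2(G)}^2 .$$
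By duality, $V_{v_j}:\mathcal H\to L^2(G)$ is bounded. Right translations are bounded on $L^2(G)$, so $V_u$ is bounded for all $u\in\mathcal D_0$. Thus $T_j[u]=V_u^*V_{v_j}\in\mathcal N$, and $T_j[v_j]\geq0$.

A common null vector of the $T_j[v_j]$ is orthogonal to $\mathcal D_0$, hence zero. Finally, any $Z\in\mathcal N$ passes through the $\mathcal H$-valued integral that defines $T_j[v_j]f$.

(2) Restriction embeds $\mathcal N$ in the Banach space of bounded operators $\mathcal D\to E$. Its image is finite-dimensional, hence closed. By (3), the map $u\mapsto T_j[u]$ is bounded from $E$ into this Banach space. It sends the dense subspace $\mathcal D_0$ into $\mathcal N$, so it sends all of $E$ into $\mathcal N$. It is bounded for the norm of $\mathcal N$ because all norms on $\mathcal N$ are equivalent.

The operator $S=\sum_jT_j[v_j]\in\mathcal N$ is injective, hence invertible. Every $Z\in\mathcal N$ equals $\sum_jT_j[ZS^{-1}v_j]$. So the continuous linear map $(u_j)\mapsto\sum_jT_j[u_j]$ is onto $\mathcal N$. Restricted to $u_j\in\mathcal U$, it has dense range in a finite-dimensional space and is still onto. Taking $\mathcal U=\mathcal D$ and using (3) for $\mathcal D$ proves the last assertion. ∎

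### A.2 Proofs of Lemma 4.1 and Corollary 4.2

*Proof of Lemma 4.1.* An operator that commutes with translations is a matrix-valued Fourier multiplier. If it also commutes with $H$, the multiplier is almost everywhere constant on $U$. Hence $\mathcal N=M_d(\mathbb C)$, the scalar representation is irreducible, and the $v_j$ generate $\mathcal H$.

The orbit map $H^\top\to U$ is proper. For $f\in\mathcal S_U$, the coefficient $\langle f,\pi_{(L,t)}v_j\rangle$ therefore vanishes unless $L$ lies in a compact set that depends only on the supports of $\hat f$ and $\hat v$. On that set, integration by parts gives uniform rapid decay in $t$, with constants controlled by derivatives of $\hat f$. Since $\Omega$ grows polynomially in $t$, the remaining assertions follow. ∎

*Proof of Corollary 4.2.* Let $W$ be the closure of $\mathtt M(\Gamma)$ in $E$. It is invariant by (1). It contains almost every $\phi_\xi$, because each vector of an orthonormal basis of $W^\perp$ is orthogonal to almost every $\phi_\xi$.

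The polynomials in $E$ form a finite-dimensional space. So in case 1, $y^*u$ is a polynomial for all $u\in W$, and $W\ne E$.

By Theorem 3.4(b), it remains to show that case 1 holds when $B$ is singular. Let $By=0$ with $y\ne0$. Then $y^*T_j[\phi_\xi]=0$ almost everywhere, so $y^*T_j[u]=0$ for all $u\in W$.

We have $dg=|\det L|^{-1}dL\,dt$. For $u\in\mathcal S$ and $f\in\mathcal S_U$, integrating first in $t$ gives
$$\widehat{T_j[u]f}(\zeta)=\hat f_j(\zeta)\int_H\hat u(L^\top\zeta)\overline{\hat v(L^\top\zeta)}\,dL=\hat f_j(\zeta)\,\lambda(u),$$
where
$$\lambda(u)=C\int\hat u(\zeta)\,\overline{\hat v(\zeta)}\,|\zeta|^{-m}d\zeta\in\mathbb C^d,\qquad C>0.$$
Thus $T_j[u]=\lambda(u)e_j^*$. Both sides are continuous in $u\in E\subset\mathcal S'$, so this identity holds on $E$.

For $u\in W$ we obtain $y^*\lambda(\pi_gu)=0$ for all $g$. Varying the translation shows that the Fourier transform of $y^*u$ vanishes on $\{\hat v\neq0\}$. Varying the rotation and dilation shows that it is supported at the origin. Hence $y^*u$ is a polynomial. ∎

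### A.3 Proof of Theorem 5.1

We use the standard estimate $|\Lambda\rho(z)|\le C(1+|z|)^{-p-s}$ for $\rho\in\mathcal S(\mathbb R^p)$. Since $s>r$, it makes $\Lambda\rho$ integrable against $(1+|z|)^r$.

**Step 1: absolute convergence.** For scalar Schwartz functions $f$ and $\rho$, put
$$\gamma(A,b)=|A|^{-\ell-2k}\int(-\Delta)^kf(y)\,\overline{\rho(Ay-b)}\,dy .$$
We claim that
$$\iint|\gamma(A,b)|(1+|A|+|b|)^r\,db\,dA\le C_f\|\rho\|_*\tag{7}$$
for a fixed Schwartz seminorm $\|\cdot\|_*$. We use
$$1+|A|+|b|\le(1+|A|)(1+|y|)(1+|Ay-b|).$$
For $|A|\ge1$, this bounds the $b$-integral by $C_f\|\rho\|_*|A|^{r-\ell-2k}$. For $|A|\le1$, we first move $\Delta^k$ onto $\rho(Ay-b)$. This gains a factor $|A|^{2k}$ and gives the bound $C_f\|\rho\|_*|A|^{-\ell}$. The variable $A$ has dimension $\ell+m$, and $2k>m+r$. Both bounds are therefore integrable on their regions, which proves (7).

**Step 2: a scalar identity.** For a scalar Borel function $F$ with $|F(z)|\le C(1+|z|)^r$, we claim that
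$$\iint\gamma(A,b)F(Ax-b)\,db\,dA=c_0f(x)\int F(z)\overline{\Lambda\rho(z)}\,dz.\tag{8}$$
Approximate $F$ almost everywhere by $C_c^\infty$ functions with a common bound of the same form. By (7) and dominated convergence, it suffices to treat $F\in\mathcal S$.

Put $h(\zeta)=\hat f(\zeta)e^{ix\cdot\zeta}$. By Plancherel's theorem in $b$, the left side of (8) equals
$$(2\pi)^{-p}\iint\hat F(\omega)\overline{\hat\rho(\omega)}\,|A|^{-\ell-2k}|A^\top\omega|^{2k}h(A^\top\omega)\,d\omega\,dA .$$
Fix $\omega\ne0$ and rotate $\mathbb R^p$ so that $\omega=|\omega|e_1$. Let $u\in\mathbb R^m$ be the first row of $A$, and let $A'\in\mathbb R^\ell$ collect the other rows. Then $A^\top\omega=|\omega|u$, and
$$\int(|u|^2+|A'|^2)^{-\ell/2-k}dA'=(2\pi)^{-m}c_0|u|^{-2k}.$$
The integral over $A$ is therefore
$$(2\pi)^{-m}c_0|\omega|^{2k}\int h(|\omega|u)\,du=c_0|\omega|^sf(x).$$
The same calculation with $|h|$ justifies Fubini's theorem. Integrating in $\omega$ proves (8).

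**Step 3: reconstruction.** We have $|\tilde F(z,\theta)|\le CN(\theta)(1+|z|)^r$, so $B_F$ is finite. Suppose that it is invertible. Every Schwartz seminorm of $\rho(\cdot,\theta)$ is $O(q_0(\theta)N(\theta))$. Both $\|\phi_\xi\|_E$ and, for fixed $x$, $|\phi(x,\xi)|$ are $O(N(\theta)(1+|A|+|b|)^r)$. Thus (7) and $\int q_0N^2<\infty$ give $\mathtt R_\psi[f]\in\Gamma$ and absolute convergence at each $x$.

Apply (8) to each matrix entry and integrate in $\theta$. Since $\Lambda\chi$ is real and even,
$$\mathtt M[\mathtt R_\psi[f]](x)=c_0\iint F(z,\theta)\,(\Lambda\rho)(z,\theta)^*\,dz\,d\theta\;f(x)=B_FB_F^{-1}f(x)=f(x).$$
In particular, $\phi$ is universal. A similitude with ratio $\delta$ multiplies $\psi$ by $\delta^{\ell+2k}\delta^{-2k}=\delta^\ell=(\alpha\beta)^{-1}$, so (2) holds.

**Step 4: the singular case.** If $B_Fy=0$ with $y\ne0$, then $\Lambda\chi*(y^*F(\cdot,\theta))=0$ for almost every $\theta$. Every function whose Fourier transform lies in $C_c^\infty(\mathbb R^p\setminus\{0\})$ is the convolution of $\Lambda\chi$ with a Schwartz function. Hence the Fourier transform of $y^*F(\cdot,\theta)$ is supported at the origin. So $y^*\phi_\xi$ is a polynomial for almost every $\xi$, and $\phi$ is not universal by Corollary 4.2. ∎

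### A.4 Proof of Corollary 5.2

If all activations are polynomials, then so are all features, and $\phi$ is not universal.

Conversely, suppose that $\phi$ is not universal. By Corollary 4.2 there is $y\ne0$ such that $y^*\phi_\xi$ is a polynomial, necessarily of degree at most $r$, for almost every $\xi$. By continuity this holds for every $\xi$.

Call $h_i$ a *chain of length $i$* if $h_0(t)=t$ and $h_j=\sigma_j(a_jh_{j-1}-b_j)$ for $j\le i$, with real $a_j,b_j$. Nonconstant chains of every length exist because the activations are nonconstant. Choose a real unit vector $e$ with $y^*e\ne0$. Use only the first row of each $A_i$, and take all columns of $C_i$ equal to $e_1$ for $i<n$ and to $e$ for $i=n$. Absorbing constants into the biases, the network realizes $(h_n(x_1)+\text{const})\,e$ for any chain $h_n$. So all chains of length $n$ are polynomials of degree at most $r$.

Suppose that this holds for length $i\ge1$. Let $V_i$ be the closed span of the functions $\sigma_i(a\,\cdot-b)$ in $C(\mathbb R)$, for locally uniform convergence. Then $u\circ h_{i-1}$ is a polynomial of degree at most $r$ for all $u\in V_i$ and all chains $h_{i-1}$.

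By Leshno et al. (1993), $V_i=C(\mathbb R)$ if $\sigma_i$ is not a polynomial. If $\sigma_i$ is a nonconstant polynomial, then $V_i$ contains its derivatives. In both cases $V_i$ contains $u(t)=t$, so the claim passes to length $i-1$. If $\sigma_i$ were not a polynomial, the choice $u(t)=t^{r+1}$ would force all chains of length $i-1$ to be constant, which is false. By downward induction, every $\sigma_i$ is a polynomial. Theorem 5.1 completes the proof. ∎

### A.5 Proof of Proposition 7.1

The infinite-dimensional von Neumann algebra $\mathcal N$ contains an infinite sequence of nonzero, mutually orthogonal projections $P_n$ with sum $\mathrm{Id}$. Each $\mathcal D\cap\ker P_n$ is a proper closed subspace of $\mathcal D$. By Baire's theorem, some $f\in\mathcal D$ has $P_nf\neq0$ for all $n$.

The operator $Z=\sum_n\|P_nf\|P_n\in\mathcal N$ has dense range. This range omits $f$, because a preimage would have infinitely many orthogonal components of norm one.

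Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $G$ act on $\Xi=G\times\mathbb N$ by left translation. Put $\phi_{(g,i)}=\pi_gZe_i$. This map is joint-equivariant. It is universal because the closure of $\mathtt M(\Gamma)$ contains every $Ze_i$. For $\gamma\in\Gamma\subset L^1(\Xi)$, however,
$$\mathtt M[\gamma]=Z\sum_i\int_G\gamma(g,i)\pi_ge_i\,dg\in Z\mathcal H .$$
Hence $f\notin\mathtt M(\Gamma)$. ∎

### A.6 Proof of Theorem 7.2

Condition 2 implies integrability by Lemma 4.1, and then condition 3 by Theorem 3.4(b). Condition 3 clearly implies condition 1. We prove that 1 implies 2. Steps 2 and 3 are in the spirit of the orbit criteria for wavelet admissibility in Führ (2010).

Irreducibility has the following consequence. For any sets $Z_1,Z_2\subset\mathbb R^m$ of positive measure,
$$PZ_1\cap Z_2\ \text{ has positive measure for some }P\in H^\top.\tag{9}$$
Otherwise, the functions with spectrum in $Z_2$ would be orthogonal to the invariant subspace generated by those with spectrum in $Z_1$. In particular, $H^\top$ acts ergodically and $U$ has full measure.

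**Step 1: an equivariant family of probability measures.** By restricting to one output coordinate, we may assume that $f$ is scalar. The intertwining relation says that
$$\mathtt R[f(\cdot-t)](A,b,\theta)=\mathtt R[f](A,b-At,\theta),$$
$$\mathtt R[f\circ L^{-1}](A,b,\theta)=|\det L|^p\,\mathtt R[f](AL,b,\theta).$$
For $\omega\in\mathbb R^p$, put
$$\gamma_f(A,\theta)=\int\mathtt R[f](A,b,\theta)e^{-i\omega\cdot b}db\in L^1(dA\,d\theta).$$
By uniqueness and continuity of the Fourier transform, we can fix $\omega\neq0$ such that $\gamma_f\ne0$ for some $f$.

For $f,h\in\mathcal S_U$, the integral $h*f=\int h(t)f(\cdot-t)\,dt$ converges in $\mathcal S_U$. The first relation gives $\gamma_{h*f}=\hat h(A^\top\omega)\gamma_f$, and hence
$$\hat h(A^\top\omega)\gamma_f=\hat f(A^\top\omega)\gamma_h.$$
Cover $U$ by countably many sets $\{\hat h\ne0\}$. We obtain a Borel function $\nu$, independent of $f$, with $\gamma_f=\hat f(A^\top\omega)\,\nu(A,\theta)$ almost everywhere. For each $L\in H$, the second relation gives
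$$\nu(A,\theta)=|\det L|^{p-1}\nu(AL,\theta)\quad\text{almost everywhere}.$$

Extend $\omega=\omega_1$ to a basis $(\omega_i)$ of $\mathbb R^p$, and use the coordinates $\zeta_i=A^\top\omega_i$. Since $p\ge2$, we can define
$$\varrho(\zeta_1,\zeta_2)=\int|\nu|\,d\zeta_3\cdots d\zeta_p\,d\theta .$$
For each $P\in H^\top$ we have $\varrho(\zeta_1,\zeta_2)=|\det P|\,\varrho(P\zeta_1,P\zeta_2)$ almost everywhere. So the measures $\mu_\zeta=\varrho(\zeta,\zeta')\,d\zeta'$ satisfy $\mu_{P\zeta}=P_*\mu_\zeta$ for almost every $\zeta$.

Their total mass is finite almost everywhere, since $\gamma_f\in L^1$ for all $f$. By ergodicity it is constant, and the constant is nonzero since $\nu\ne0$. We normalize it to one.

**Step 2: a set that returns only under a compact set.** The measure $\mu_\zeta$ is absolutely continuous. So $\mu_\zeta^{\otimes m}$, viewed as a law on the columns of a matrix, is carried by $GL(m)$. Choose a compact $K\subset GL(m)$ such that
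$$Z=\{\zeta:\mu_\zeta^{\otimes m}(K)>1/2\}$$
has positive measure. If $PZ\cap Z$ has positive measure, then some $\mu_\zeta^{\otimes m}$ gives mass greater than $1/2$ to both $K$ and $P^{-1}K$. These sets then intersect. Therefore
$$PZ\cap Z\ \text{ is null unless }P\in\mathcal C:=KK^{-1}\cap H^\top,\tag{10}$$
and $\mathcal C$ is compact.

**Step 3: the orbit and its stabilizer.** Let $\zeta,\zeta'$ lie in the support of Lebesgue measure restricted to $Z$. Apply (9) to the intersections of $Z$ with shrinking balls around these two points. By (10), the resulting matrices lie in $\mathcal C$, and a limit point maps $\zeta$ to $\zeta'$.

Thus $Z$ lies, up to a null set, in one orbit $O=H^\top\zeta$. The orbit map has constant rank, so by Sard's theorem it is a submersion. Hence $O$ is open, and it has full measure by ergodicity. A subset of $O$ is null exactly when its preimage in $H^\top$ is Haar-null.

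Put $\tilde Z=\{P\in H^\top:P\zeta\in Z\}$, and choose a compact $Q\subset\tilde Z$ of positive Haar measure. Let $P_0$ fix $\zeta$. Then $QP_0\subset\tilde Z$ also has positive measure. By Fubini's theorem, $PQ\cap QP_0$ has positive measure for some $P\in H^\top$. It follows that $PZ\cap Z$ has positive measure, so $P\in\mathcal C$ by (10). Consequently $P_0\in Q^{-1}\mathcal CQ$, and the stabilizer of $\zeta$ is compact. ∎
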